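\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bm,fullpage,times,enumitem,xcolor,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newenvironment{claimproof}{\noindent\emph{Proof of claim.}}{\hfill$\square$\medskip}

\newcommand{\vect}[1]{\bm{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{Bandit Feedback Lowers the Approximation Ratio of\\ Online Non-Monotone DR-Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximization of non-negative, non-monotone DR-submodular functions over down-closed convex sets when the functions can be observed only at feasible points, as under bandit feedback. If one gradient per round may be queried anywhere in $[0,1]^n$, an algorithm of Aggarwal and Du attains the ratio $2\sqrt3-3>0.4641$ with regret $O(\sqrt T)$. We prove that feasible observations do not suffice for this ratio.

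First, over a single budget constraint, every algorithm with bandit or semi-bandit feedback has $0.4636$-regret $\Omega(T)$ for all horizons $T$ up to $e^{\Omega(n)}$. With two budgets, the same holds for the ratio $0.463$. These bounds allow unlimited computation and exponentially many further queries, of any order, at feasible points. The best explicit bound known before was $0.47044$.
Next, we obtain the same separation for submodular set functions under a cardinality constraint. An algorithm that evaluates only feasible sets needs exponentially many queries to reach the ratio $0.4636$, whereas polynomially many unrestricted queries give $0.4641$.
\end{abstract}

\section{Introduction}

A differentiable function $F:[0,1]^n\to\mathbb R_+$ is \emph{DR-submodular} if none of its partial derivatives increases when a coordinate is raised. Such functions model diminishing returns in revenue maximization, budget allocation and probabilistic inference. They include the multilinear extensions of submodular set functions. Often they are not monotone, and they have to be maximized over a \emph{down-closed} convex set, such as the set of allocations within a budget.

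Thang and Srivastav~\cite{TS} initiated the online study of this problem. They obtained the ratio $1/e$ with sublinear regret and proposed the bandit setting as the next question. The ratio has since been raised to $4/9$~\cite{AL} and then to $2\sqrt3-3$~\cite{AD}. These two algorithms also improved the offline record of $0.401$~\cite{BF}.

Both improvements evaluate the function far outside the feasible set, along chains of points that start at the all-ones vector. A bandit learner cannot do this, since it observes only the allocations that it plays. With feasible queries, the best published ratio is $0.4013$~\cite{ALfeas}. The known impossibility results make no distinction between the two kinds of access. This leaves a basic question: does bandit feedback only slow down learning, or does it lower the ratio that can be reached? For monotone functions over down-closed sets it only slows down learning, as the optimal ratio $1-1/e$ is attained in the bandit setting~\cite{ZCHK}.

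In this paper, we show that for non-monotone functions it lowers the ratio. Formally, a down-closed convex set $\K\subseteq[0,1]^n$ is known in advance. In round $t=1,\ldots,T$, the algorithm plays $\vect x^t\in\K$ and earns $F^t(\vect x^t)$, where $F^t:[0,1]^n\to[0,1]$ is an unknown DR-submodular function. Its \emph{$r$-regret} is
\[
r\cdot\max_{\vect x\in\K}\sum_{t=1}^T F^t(\vect x)-\E\Bigl[\sum_{t=1}^T F^t(\vect x^t)\Bigr].
\]
The algorithm has \emph{feasible feedback} if it learns about $F^t$ only through values and derivatives at points of $\K$. Two special cases are \emph{bandit} feedback, where it sees $F^t(\vect x^t)$, and \emph{semi-bandit} feedback, where it also sees $\nabla F^t(\vect x^t)$. We call a ratio $r$ \emph{attainable} if some algorithm has $r$-regret at most $\mathrm{poly}(n)\cdot T^{1-\gamma}$ on $1$-Lipschitz, $1$-smooth functions, for a constant $\gamma>0$, using $\mathrm{poly}(n,T)$ queries.

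\subsection{Our contributions and techniques}

We give impossibility results for feasible queries at ratios that unrestricted queries are known to exceed. Table~\ref{tab} places them among the known results.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c||c|c||c|c|}
\hline
 & \multicolumn{2}{c||}{Queries anywhere in $[0,1]^n$} & \multicolumn{2}{c|}{Queries in $\K$ only}\\
\cline{2-5}
Domain $\K$ & algorithm & upper bound & algorithm & upper bound\\
\hline\hline
hypercube & $1/2$ \cite{NRW} & $1/2$ \cite{FMV} & $1/2$ & $1/2$\\
\hline
one budget & $0.4641$ \cite{AD} & $0.47044$ \cite{AL} & $0.4013$ \cite{ALfeas} & \textcolor{red}{$0.4636$}\\
\hline
down-closed & $0.4641$ \cite{AD} & $0.47044$ \cite{AL} & $0.4013$ \cite{ALfeas} & \textcolor{red}{$0.463$}\\
\hline
general & $(1-\nu)/4$ \cite{MF} & $(1-\nu)/4$ \cite{MF} & $(1-\nu)/4$ & $(1-\nu)/4$\\
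\hline
\end{tabular}
\caption{Explicit ratios for non-monotone functions with polynomially many queries, up to an arbitrarily small loss. Here $\nu=\min_{\vect x\in\K}\|\vect x\|_\infty$. The red entries are proved in this paper.}
\label{tab}
\end{table}

\subsubsection{Online maximization over down-closed convex sets}

We prove that the ratio $0.4636$ is not attainable with feasible feedback, even when $\K=\{\vect x\in[0,1]^n:\sum_i x_i\le k\}$. With two budgets on disjoint sets of coordinates, the ratio $0.463$ is not attainable (Theorem~\ref{thm:online}). In both cases the regret stays linear for exponentially many rounds, although the adversary repeats one smooth function and the feedback is noiseless.

At the ratio $2\sqrt3-3$, one unrestricted gradient query per round therefore gives regret $O(\sqrt T)$, while exponentially many feasible queries leave the regret linear. Among the three kinds of domains considered in~\cite{TS} (the hypercube, down-closed sets and general convex sets), down-closed sets are the only kind for which the location of the queries changes the optimal ratio.

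\subsubsection{Maximizing set functions under a cardinality constraint}

Our instances have integral near-optimal solutions, so the result carries over to the classical problem $\max\{f(S):|S|\le k\}$ for non-negative submodular $f$. An algorithm that evaluates only sets of size at most $(1+\kappa)k$, for a small constant $\kappa>0$, needs $e^{\Omega(n)}$ queries to reach the ratio $0.4636$ (Theorem~\ref{thm:sets}). Hence every polynomial-query algorithm with a ratio close enough to the optimal one must evaluate sets that violate the constraint by a constant factor. The bound also covers algorithms that sample the multilinear extension and its gradient inside the feasible polytope, such as the continuous greedy methods. As far as we know, this is the first separation between feasible and unrestricted value queries for this offline problem.

\subsubsection{Hiding a solution from feasible queries}

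As in the symmetry gap method~\cite{FMV,Von}, we plant a random set of \emph{marked} coordinates and arrange that typical queries reveal nothing about it. Most coordinates lie in one large block, of which only a small fraction is marked and only a small fraction fits in the budget.

The reason why feasibility matters is, informally, the following. The unmarked coordinates of this block are so numerous that non-negativity prevents them from having noticeably negative marginals. If the marks are to be hidden on the whole cube, the marked coordinates cannot have negative marginals either. A feasible query, however, meets only a tiny fraction of the marked coordinates. We can thus let the first few marked coordinates behave like unmarked ones, and give the remaining ones smaller marginals, even strongly negative ones. The usual equality between marked and unmarked marginals becomes an inequality, and it is needed only within the budget.

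We collect the resulting conditions in the notion of a \emph{template}, a pair of functions of five variables. We exhibit two explicit templates that can be checked by hand, and we show that every template yields hard instances. The proofs of the impossibility results are self-contained apart from the standard facts in Section~\ref{sec:pre}.

\subsection{Related Work}

\paragraph{Offline setting.}
Over down-closed sets, measured continuous greedy gives the ratio $1/e$~\cite{FNS}. A line of refinements led to $0.401$~\cite{BF}, before the ratios $4/9$~\cite{AL} and $2\sqrt3-3$~\cite{AD}. On the negative side, Oveis Gharan and Vondr\'ak~\cite{OV} proved the bound $0.478$ for partition matroids, and Qi~\cite{Qi} extended it to a cardinality constraint. Feldman and Kuhnle~\cite{FK} lowered it to $8/17$, and Aggarwal and Lu~\cite{AL} to about $0.47044$. Chen et al.~\cite{CGLSZ} characterized the optimal ratio for unrestricted queries as a variational constant $\chi\in[2\sqrt3-3,\,0.47044]$. Our results show that $\chi$ is not the optimal ratio for feasible queries.

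Our construction borrows several ideas from this literature. The flattened cut function is that of Feige, Mirrokni and Vondr\'ak~\cite{FMV}. Combining a cut with a sparsely marked block goes back to~\cite{OV}, and making the other blocks negligible in the budget is in the spirit of~\cite{Qi}. Blocks with arbitrary fractions of marked coordinates, hidden by a first-order equality on the whole cube, are used in~\cite{CGLSZ}. Our three fractions (near $0$, equal to $1/2$, and near $1$) also appear in \cite[Theorem~3.4]{AD}.

\paragraph{Online setting.}
After~\cite{TS}, Zhang et al.~\cite{ZDC} obtained the ratio $1/e$ with bandit feedback. The work closest to ours is that of Aggarwal and Lu~\cite{ALfeas}. They single out the feasible-query model for this problem and attain $0.4013$, with regret $O(\sqrt T)$ from one feasible gradient per round and $O(T^{4/5})$ from bandit feedback. For general convex sets, Mualem and Feldman~\cite{MF} determined the optimal ratio, with an algorithm whose queries are feasible.

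\paragraph{Infeasible queries in other models.}
Infeasible queries are known to help in one-way communication protocols~\cite{FNSZ}. They also help for monotone functions over convex sets that need not contain the origin~\cite{Origin}. Neither result applies to the query complexity of maximization over down-closed sets.

\section{Preliminaries and Notations}\label{sec:pre}

Vectors are written in bold. Inequalities between vectors, and the operations $\vee$ (maximum) and $\wedge$ (minimum), are coordinate-wise. We write $\vect x(B)=\sum_{i\in B}x_i$ and $\xi^+=\max\{\xi,0\}$, and $\vect 1_B$ is the indicator vector of $B$. A set $\K\subseteq[0,1]^n$ is down-closed if $\vect 0\le\vect y\le\vect x\in\K$ implies $\vect y\in\K$. A function is \emph{$1$-smooth} if its gradient is $1$-Lipschitz in the Euclidean norm. It is \emph{non-increasing} if it is non-increasing in each variable.

\begin{definition}
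A continuous function $F$ on a product of intervals is \emph{DR-submodular} if
\[
F(\vect x+\alpha\vect e_i)-F(\vect x)\ \ge\ F(\vect y+\alpha\vect e_i)-F(\vect y)
\]
whenever $\vect x\le\vect y$, $\alpha>0$, $\vect e_i$ is a basis vector, and the four points lie in the domain.
\end{definition}

\paragraph{Properties of DR-submodularity.}
We use the following standard facts (see, e.g.,~\cite{BMBK}).

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\roman*),noitemsep]
\item A continuous function $F$ is DR-submodular if and only if it is concave in each variable and \emph{submodular}, that is, $F(\vect x)+F(\vect y)\ge F(\vect x\vee\vect y)+F(\vect x\wedge\vect y)$.
\item A $C^1$ function is DR-submodular if and only if its partial derivatives are non-increasing. For a $C^2$ function, this means that all entries of the Hessian are non-positive.
\item DR-submodularity is preserved by sums, by averages, and by substituting for the variables affine functions with non-negative coefficients.
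\end{enumerate}
\end{lemma}

\begin{lemma}[Hoeffding \cite{Hoe}]\label{lem:hoeffding}
The mean of $M$ numbers drawn uniformly without replacement from a finite list in $[0,1]$ differs from the mean of the list by $\theta$ or more with probability at most $2e^{-2M\theta^2}$.
\end{lemma}

\paragraph{Queries.}
In our impossibility results, a \emph{query} at $\vect x$ returns the exact value of the function at $\vect x$ and all its partial derivatives there, of all orders. Every point that is played or output is counted as a query. Algorithms may be adaptive and randomized, and their computation is unlimited.

\paragraph{Unrestricted queries.}
The next theorem is the positive side of our separations. It is not used in the impossibility proofs.

\begin{theorem}[Aggarwal and Du {\cite[Theorem 4.2, Section 5 and Corollary 6.4]{AD}}]\label{thm:AD}
Let $\K\subseteq[0,1]^n$ be compact, convex and down-closed, with diameter $D$. Let $F^1,\ldots,F^T$ be non-negative $C^1$ DR-submodular functions, fixed in advance, whose gradients have norm at most $G$ on $[0,1]^n$. There is an online algorithm that queries one gradient in $[0,1]^n$ per round and has $(2\sqrt3-3)$-regret $O(DG\sqrt{nT})$.

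Moreover, for every $\epsilon>0$, a randomized algorithm with polynomially many value queries maximizes a non-negative submodular set function under a matroid constraint with expected ratio $2\sqrt3-3-\epsilon$.
\end{theorem}

\section{Hiding a Solution from Feasible Queries}\label{sec:hide}

\subsection{Templates}

The coordinates of our instances will be divided into three blocks, each with a marked and an unmarked part. The functions will depend on a point only through the following quantities.
\begin{itemize}[noitemsep]
\item $\lambda$ and $s$ are the total masses on the marked and unmarked parts of the first block, both divided by the number of its marked coordinates.
\item $c$ and $d$ are the means on the marked and unmarked halves of the second block. We always write $z=(c+d)/2$.
\item $w$ is the mean on the third block, and $b$ is the mean on its small unmarked part.
\end{itemize}
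A feasible query made without knowledge of the marks will have $\lambda\approx0$, and its other variables will be close to the set
\[
\Delta_\zeta=\{(s,c,d,w,b)\in[0,1]^5:\ c=d\le\zeta,\ w=b\}.
\]
Here $\zeta=1/2$ if the second block has a budget of its own, and $\zeta=1$ otherwise. A template specifies the function at $\lambda=0$ and at $\lambda=1$.

\begin{definition}\label{def:template}
Let $\zeta\in\{1/2,1\}$. A \emph{$\zeta$-template} is a pair of non-negative $C^1$ functions $g,h$ of $(s,c,d,w,b)\in[0,1]^5$ with the following properties.
\begin{enumerate}[label=(T\arabic*),noitemsep]
\item Both $g$ and $h$ are DR-submodular, and $h-g$ is non-increasing.
\item For some $\delta>0$, we have $g(s,c,d,w,b)=g(s,z,z,w,w)$ whenever $|c-d|\le\delta$.
\item On $\Delta_\zeta$, we have $h-g\le\partial_s g$.
\end{enumerate}
Its \emph{visible value} and its \emph{hidden value} are
\[
V=\max_{z\in[0,\zeta],\,w\in[0,1]}g(1,z,z,w,w),
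\qquad
W=\min_{s\in\{0,1\}}h(s,1,0,1,0).
\]
\end{definition}

Property (T3) says that, at the points an uninformed feasible query can reach, marked mass is worth at most as much as unmarked mass.

\begin{lemma}\label{lem:templates}
\begin{enumerate}[label=(\alph*),noitemsep]
\item There is a $1$-template with $V\le151.13$ and $W\ge326$. In particular, $V/W<0.4636$.
\item There is a $\frac12$-template with $V\le373.11$ and $W\ge806$. In particular, $V/W<0.463$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta=10^{-6}$. Following~\cite{FMV}, we replace the product $cd$ by
\[
P(c,d)=\frac{(c+d)^2-\bigl((|c-d|-\delta)^+\bigr)^2}{4}-\delta .
\]
This function is $C^1$ and satisfies $P\le cd$. It equals $z^2-\delta$ when $|c-d|\le\delta$. We have $2\partial_cP=c+d-\psi(c-d)$, where $\psi(\xi)=\operatorname{sign}(\xi)(|\xi|-\delta)^+$ is $1$-Lipschitz and $\psi(0)=0$. Thus $\partial_cP$ is non-negative and non-decreasing in $c$ and $d$. By symmetry, so is $\partial_dP$. Note also that $c+d-2P\ge0$.

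Write $\bar s=1-s$. In each case we define $g$ and $m$, and we put $h=g+m$. Property (T2) will be immediate, since $g$ does not involve $b$ and involves $c,d$ only through $c+d$ and $P$. Subscripts denote partial derivatives.

\medskip\noindent\emph{Part (a).} Let
\begin{align*}
g&=118+91(c+d)-250P-\bar s\,\bigl(117-99w-34(c+d)\bigr)-\bar s^2(1+15w),\\
m&=117-99b-68d+50\,\bar s\,(1-w)\,b .
\end{align*}
The term $-250P$ is DR-submodular. The non-zero second derivatives of the rest of $g$ are
\[
g_{ss}=-2(1+15w),\qquad g_{sc}=g_{sd}=-34,\qquad g_{sw}=-99+30\bar s\le-69 .
\]
Those of $m$ are $m_{sb}=-50(1-w)$, $m_{wb}=-50\bar s$ and $m_{sw}=50b\le50$. Hence $g$ and $h$ are DR-submodular. The function $m$ is non-increasing in $s$, $w$ and $d$, and $m_b\le-49$. This proves (T1).

Since $g$ and $h$ are concave in $s$, it suffices to check non-negativity at $s=0$ and $s=1$. The function $m$ is smallest at $b=d=1$, so
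\begin{align*}
s=0:&\quad g=84w+125(c+d-2P)\ \ge\ 84w, & m&\ge-50w,\\
s=1:&\quad g=118-34(c+d)+125(c+d-2P)\ \ge\ 50, & m&\ge-50 .
\end{align*}
Property (T3) holds because, when $c=d$ and $w=b$,
\[
g_s-m=2\bar s\,(1+15w)-50\,\bar s\,w(1-w)=2\bar s\,(1-5w)^2\ \ge\ 0 .
\]
At $(c,d,w,b)=(1,0,1,0)$ we have $P\le0$. There $g\ge209$ for both $s=0$ and $s=1$, and $m=117$. So $W\ge326$. Finally,
\[
g(1,z,z,w,w)=118+182z-250z^2+250\delta\ \le\ 118+\frac{182^2}{1000}+250\delta\ <\ 151.13 ,
\]
and $0.4636\cdot326=151.1336$.

\medskip\noindent\emph{Part (b).} Let
\begin{align*}
g&=289+232(c+d)-\bigl(640-\bar s\,(176-168w)\bigr)P-\bar s\,(285-310w)-\bar s^2(4+21w),\\
m&=285-310b-88d+\bar s\,\bigl(98(1-w)b+15d\bigr).
\end{align*}
The factor $640-\bar s(176-168w)$ is positive and non-decreasing in $s$ and $w$. By the properties of $P$, the derivatives $g_c,g_d$ are therefore non-increasing, and $g_s,g_w$ are non-increasing in $c$ and $d$. Moreover,
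\[
g_{ss}=-2(4+21w),\qquad g_{ww}=0,\qquad g_{sw}=-310+168P+42\bar s\le-100 .
\]
The function $m$ is non-increasing, and its only second derivative that can be positive is $m_{sw}=98b\le98$. This proves (T1). Non-negativity follows as before from
\begin{align*}
s=0:&\quad g=289w+232(c+d-2P)-168wP\ \ge\ 121w, & m&\ge-98w,\\
s=1:&\quad g=289+232(c+d-2P)-176P\ \ge\ 113, & m&\ge-113 .
\end{align*}
When $c=d=z$ and $w=b$, we have $P\le z^2$, and so
\[
g_s-m\ \ge\ 2\bar s\,(2-7w)^2+(88-15\bar s)\,z-(176-168w)\,z^2 .
\]
The right-hand side is concave in $z$ and non-negative at $z=0$. At $z=1/2$ it equals $42sw+\bar s\,(14w-1)^2/2\ge0$. This proves (T3) for $\zeta=1/2$.

At $(c,d,w,b)=(1,0,1,0)$ we have $g\ge521$ for both $s=0$ and $s=1$, and $m=285$. So $W\ge806$. Finally,
\[
g(1,z,z,w,w)=289+464z-640z^2+640\delta\ \le\ 289+\frac{464^2}{2560}+640\delta\ <\ 373.11 ,
\]
and $0.463\cdot806=373.178$.
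\end{proof}

\subsection{Extending a template beyond the budget}

The variable $s$ can be very large at infeasible points, and our functions must be non-negative and DR-submodular there too. The next lemma extends a template to $\mathcal X=[0,\infty)\times[0,1]^4$ and makes it smooth.

\begin{lemma}\label{lem:extend}
Let $(g,h)$ be a $\zeta$-template with values $V$ and $W$, and let $\epsilon>0$. There are non-negative $C^\infty$ functions $\tilde g,\tilde h$ on $\mathcal X$ such that:
\begin{enumerate}[label=(\roman*),noitemsep]
\item they satisfy (T1) and (T2) on $\mathcal X$, and they do not depend on $s$ for $s\ge2$;
\item $\tilde h-\tilde g<\partial_s\tilde g$ and $\tilde g\le V+\epsilon$ on $\Delta_\zeta$;
\item $\tilde h(0,1,0,1,0)\ge W-\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\vect p=(c,d,w,b)$. By (T1) and Lemma~\ref{lem:basic}(ii), the function $H(\lambda,s,\vect p)=(1-\lambda)g(s,\vect p)+\lambda h(s,\vect p)$ is DR-submodular on $[0,1]^6$. For $s\le1$, define
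\[
H^\flat(\lambda,s,\vect p)=\min_{s'\in[s,1]}H(\lambda,s',\vect p)=\min\bigl\{H(\lambda,s,\vect p),\,H(\lambda,1,\vect p)\bigr\}.
\]
The two expressions agree because $H$ is concave in $s$. The second one shows that $H^\flat$ is Lipschitz and concave in each variable. The first one shows that it is non-decreasing in $s$.

The first expression also shows that $H^\flat$ is submodular, by the usual argument for partial minimization~\cite{Top}. Take two points with $s$-coordinates $s_1,s_2$ and minimizers $s_1',s_2'$. Then $s_1'\vee s_2'$ and $s_1'\wedge s_2'$ are admissible for the maximum and the minimum of the two points, and the submodularity of $H$ gives the required inequality.

For $s>1$, set $H^\flat(\lambda,s,\vect p)=H^\flat(\lambda,1,\vect p)$. This preserves submodularity. It also preserves concavity in $s$, since $H^\flat$ is non-decreasing in $s$. By Lemma~\ref{lem:basic}(i), $H^\flat$ is DR-submodular on $[0,1]\times\mathcal X$. Let $g^\flat$ and $h^\flat$ be its restrictions to $\lambda=0$ and $\lambda=1$. They are non-negative and satisfy (T1) and (T2) on $\mathcal X$. Moreover, $g^\flat\le V$ on $\Delta_\zeta$ and $h^\flat(0,1,0,1,0)=W$.

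\begin{claim}\label{cl:flat}
At every $(s,\vect p)\in\Delta_\zeta$ with $s<1$, we have $h^\flat-g^\flat\le\partial_s^+g^\flat$, where $\partial_s^+$ is the right derivative.
\end{claim}
\begin{claimproof}
If $g(s,\vect p)<g(1,\vect p)$, then $g^\flat=g$ near this point. As $h^\flat\le h$, the claim follows from (T3). Otherwise $g^\flat(s,\vect p)=g(1,\vect p)$, and concavity gives $\partial_sg(1,\vect p)\le0$. By (T3) at $(1,\vect p)$,
\[
(h^\flat-g^\flat)(s,\vect p)\le(h-g)(1,\vect p)\le\partial_sg(1,\vect p)\le0\le\partial_s^+g^\flat(s,\vect p).
\]
This proves the claim.
\end{claimproof}

We now smooth the two functions. Let $L\ge1$ be a Lipschitz constant for both, and let $0<\rho\le\min\{\delta,1/2,\epsilon/(3L)\}$. Let $\vect u$ be a random vector with a $C^\infty$ density supported in $(0,1/2)^5$. For $\vect v\in\mathcal X$, put $\vect v'=(1-\rho)\vect v+\rho\vect u\in\mathcal X$ and define
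\[
\tilde g(\vect v)=\E\,g^\flat(\vect v')+3L\rho,\qquad \tilde h(\vect v)=\E\,h^\flat(\vect v').
\]
These functions are non-negative and $C^\infty$. They satisfy (T1), and they do not depend on $s$ for $s\ge2$. If $|c-d|\le\delta/2$, then $|c'-d'|\le\delta$, so $g^\flat(\vect v')$ depends on $\vect v$ only through $(s,z,w)$. Thus (T2) holds with $\delta/2$, which proves (i). Property (iii) follows from $\|\vect v'-\vect v\|\le\sqrt5\rho$ at $\vect v=(0,1,0,1,0)$.

For (ii), let $\vect v\in\Delta_\zeta$. Then $s'<1$ and $z'\le\zeta$, and both $|c'-d'|$ and $|w'-b'|$ are at most $\rho/2$. So the point $\vect v''=(s',z',z',w',w')$ lies in $\Delta_\zeta$, within distance $\rho$ of $\vect v'$. By (T2), both $g^\flat$ and $\partial_s^+g^\flat$ take the same value at $\vect v'$ as at $\vect v''$. This gives $\tilde g(\vect v)\le V+3L\rho\le V+\epsilon$. Claim~\ref{cl:flat} at $\vect v''$ gives
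\[
(\tilde h-\tilde g)(\vect v)\ \le\ \E\,\partial_s^+g^\flat(\vect v')+L\rho-3L\rho\ \le\ \partial_s\tilde g(\vect v)-L\rho ,
\]
where the last step uses $\partial_s\tilde g(\vect v)=(1-\rho)\,\E\,\partial_s^+g^\flat(\vect v')$ and $\partial_s^+g^\flat\le L$.
\end{proof}

\subsection{Disguising the marked coordinates}

Let $q$ be the unmarked fraction of the third block, and let $a$ be the mean on its marked part. From now on,
\[
w=(1-q)a+qb .
\]
We build a function that, near the points reached by uninformed feasible queries, depends only on the block totals $\lambda+s$, $z$ and $w$.

\begin{lemma}\label{lem:disguise}
Suppose that there is a $\zeta$-template with values $V$ and $W$, and let $\epsilon>0$. There are $q\in\{1/2,1/3,\ldots\}$, $\sigma\in(0,1)$ and a non-negative $C^\infty$ DR-submodular function $J(\lambda,s,c,d,a,b)$ on $[0,1]\times\mathcal X$ with the following properties.
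\begin{enumerate}[label=(\roman*),noitemsep]
\item The function $J$ and its first and second derivatives are bounded.
\item $J(1,0,1,0,1,0)\ge W-2\epsilon$.
\item $J(\lambda,s,c,d,a,b)=J(0,\lambda+s,z,z,w,w)\le V+5\epsilon$ whenever
\begin{equation}\label{eq:region}
\lambda<\sigma,\qquad s<1+\sigma,\qquad z<\zeta+\sigma,\qquad |c-d|<\sigma,\qquad |a-b|<\sigma .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Take the functions of Lemma~\ref{lem:extend} and substitute $(1-q)a+qb$ for $w$. Call the resulting functions $g$ and $h$. Their argument is $\vect v=(s,\vect p)\in\mathcal X$, where now $\vect p=(c,d,a,b)$. The substitution has non-negative coefficients and fixes every point of $\Delta_\zeta$. It therefore preserves (T1) and Lemma~\ref{lem:extend}(ii). Fix $q$ so small that $h(0,1,0,1,0)\ge W-2\epsilon$.

Let $m=h-g$ and $g_s=\partial_sg$. Both functions are non-increasing. By compactness, there is $\mu>0$ such that $m-g_s\le-3\mu$ on $\Delta_\zeta$. Let $\omega$ be the convolution of $\xi\mapsto(\xi+\mu)^+$ with an even $C^\infty$ density supported in $[-\mu,\mu]$. Then $0\le\omega'\le1$ and $\omega(\xi)\ge\xi+\mu$ everywhere, and $\omega(\xi)=0$ for $\xi\le-2\mu$. Put $\eta=\omega(m-g_s)$. Since $\nabla(g_s+\eta)=(1-\omega')\nabla g_s+\omega'\nabla m$, we obtain
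\begin{equation}\label{eq:eta}
g_s+\eta\ \text{ is non-increasing},\qquad g_s+\eta\ge m+\mu,\qquad \eta=0\ \text{ in a neighborhood of }\Delta_\zeta .
\end{equation}

For a small $\sigma>0$, let $\varphi:[0,1]\to[0,2\sigma]$ be $C^\infty$, concave and non-decreasing, with $\varphi(\lambda)=\lambda$ for $\lambda\le\sigma$. Note that $0\le\varphi'\le1$. Define $J=J_1+J_2$, where
\begin{align*}
J_1(\lambda,\vect v)&=g\bigl(s+\varphi(\lambda),\vect p\bigr)+\bigl(\lambda-\varphi(\lambda)\bigr)\,m(\vect v)+\varphi(\lambda)\,\eta(\vect v),\\
J_2(\lambda,\vect v)&=\epsilon\,\bigl(3-e^{-(\lambda+s+z+w)}-e^{-(z+w)}\bigr)\ \in\ [\epsilon,3\epsilon].
\end{align*}
In words, the first $\varphi(\lambda)$ units of marked mass are counted as unmarked mass.

The functions $g$, $m$ and $\eta$ are smooth and do not depend on $s$ for $s\ge2$. So they and their derivatives of each order are bounded, which gives (i). These bounds do not depend on $\sigma$, and neither do the constants in the $O(\sigma)$ terms below. Since $\varphi\le2\sigma$,
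\begin{equation}\label{eq:close}
J_1=(1-\lambda)g+\lambda h+O(\sigma),
\end{equation}
and the same estimate holds after two differentiations in the variables of $\vect v$. For small $\sigma$, (\ref{eq:close}) and $J_2\ge\epsilon$ give $J\ge0$ and (ii).

\begin{claim}\label{cl:dr}
For small $\sigma$, the function $J$ is DR-submodular.
\end{claim}
\begin{claimproof}
We bound the entries of the Hessian of $J_1$. Let $i,j$ range over the variables of $\vect v$. The differentiated form of (\ref{eq:close}) and (T1) give $\partial_i\partial_jJ_1\le O(\sigma)$. Next,
\[
\partial_\lambda J_1=\varphi'\cdot\bigl[g_s(s+\varphi,\vect p)+\eta(\vect v)\bigr]+(1-\varphi')\,m(\vect v).
\]
Differentiating in $\lambda$ once more,
\[
\partial_\lambda^2J_1=\varphi''\cdot\bigl[g_s(s+\varphi,\vect p)+\eta(\vect v)-m(\vect v)\bigr]+(\varphi')^2\,\partial_sg_s(s+\varphi,\vect p).
\]
By (\ref{eq:eta}), the bracket is at least $\mu-O(\sigma)$, which is positive for small $\sigma$. As $\varphi''\le0$, we get $\partial_\lambda^2J_1\le0$. The mixed derivatives are
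\[
\partial_i\partial_\lambda J_1=\varphi'\,\partial_i(g_s+\eta)(\vect v)+(1-\varphi')\,\partial_im(\vect v)
+\varphi'\cdot\bigl[\partial_ig_s(s+\varphi,\vect p)-\partial_ig_s(\vect v)\bigr].
\]
The first two terms are non-positive. The third is $O(\sigma)$, and it vanishes when $s\ge2$.

Thus every entry of the Hessian of $J_1$ is at most $O(\sigma)$. When $s\ge2$, the function $J_1$ does not depend on $s$, so only the entries indexed by two variables of $\vect p$ can be positive.

All entries of the Hessian of $J_2$ are negative. Each of the six variables has coefficient at least $q$ in $\lambda+s+z+w$, and this sum is at most $5$ when $s\le2$. In that range, every entry is therefore at most $-\epsilon q^2e^{-5}$. For all $s$, the term in $e^{-(z+w)}$ makes the entries indexed by two variables of $\vect p$ at most $-\epsilon q^2e^{-2}$. Hence the Hessian of $J_1+J_2$ has no positive entry when $\sigma$ is small.
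\end{claimproof}

It remains to prove (iii). Under (\ref{eq:region}), the point $\vect v$ is within distance $O(\sigma)$ of $\Delta_\zeta$. So $\eta(\vect v)=0$ for small $\sigma$. Also $\varphi(\lambda)=\lambda$. By (T2),
\[
J_1(\lambda,\vect v)=g(s+\lambda,\vect p)=g(s+\lambda,z,z,w,w)=J_1(0,\lambda+s,z,z,w,w),
\]
and this value is at most $V+\epsilon+O(\sigma)\le V+2\epsilon$. The function $J_2$ depends only on $\lambda+s$, $z$ and $w$, and it is at most $3\epsilon$. The lemma follows.
\end{proof}

\section{Online DR-Submodular Maximization with Feasible Feedback}\label{sec:online}

\subsection{The hard instances}

We treat two cases together, each with a ratio $r_0$ and a form of the domain $\K$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item \emph{One budget:} $r_0=0.4636$ and $\K=\{\vect x\in[0,1]^n:\sum_ix_i\le k\}$.
\item \emph{Two budgets:} $r_0=0.463$ and $\K=\{\vect x\in[0,1]^n:\vect x(B_1)\le k_1,\ \vect x(B_2)\le k_2\}$, where $B_1$ and $B_2$ are disjoint.
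\end{enumerate}
The budgets are integers. The following theorem is the main result of the paper.

\begin{theorem}\label{thm:main}
There is an absolute constant $\kappa>0$ such that the following holds in each of the cases (a) and (b), for all large $n$. There are a domain $\K$ of the stated form and a distribution over finitely many pairs $(F,\vect o)$ such that:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $F:[0,1]^n\to[0,1]$ is $C^\infty$, DR-submodular, $1$-Lipschitz and $1$-smooth;
\item $\vect o\in\K\cap\{0,1\}^n$ and $F(\vect o)\ge\kappa$;
\item for every algorithm that makes at most $e^{\kappa n}$ queries, all in $(1+\kappa)\K\cap[0,1]^n$, with probability at least $1-e^{-\kappa n}$ all its query points $\vect x$ satisfy
\[
F(\vect x)\le(r_0-\kappa)\,F(\vect o).
\]
\end{enumerate}
The algorithm may depend on $\K$ and on the distribution.
\end{theorem}

\begin{proof}
Take the template from the corresponding part of Lemma~\ref{lem:templates}, so that $\zeta=1$ in case (a) and $\zeta=1/2$ in case (b). Fix $\epsilon\in(0,1)$ such that
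\[
r_1:=\frac{V+5\epsilon}{W-2\epsilon}<r_0 .
\]
Let $q$, $\sigma$ and $J$ be given by Lemma~\ref{lem:disguise}. Put $C=\sup J$ and $\ell=\lceil10/\sigma\rceil$. All of these are independent of $n$.

Let $N$ be the largest multiple of $2/q$ with $(\ell^2+2)N\le n$. Then $N=\Theta(n)$. Choose disjoint blocks of coordinates $B_1,B_2,B_3$ of sizes $\ell^2N$, $N$ and $N$. The functions will ignore the remaining coordinates. The budgets are $k=(\ell+2)N$ in case (a), and $k_1=\ell N$, $k_2=N/2$ in case (b).

Mark independent, uniformly random subsets $O_i\subseteq B_i$ of sizes
\[
|O_1|=\ell N,\qquad |O_2|=N/2,\qquad |O_3|=(1-q)N .
\]
Let $\vect o$ be the indicator vector of their union. It belongs to $\K$ in both cases. For $\vect x\in[0,1]^n$, set
\[
\lambda=\frac{\vect x(O_1)}{\ell N},\qquad s=\frac{\vect x(B_1\setminus O_1)}{\ell N},
\]
and let $c,d,a,b$ be the means of $\vect x$ on $O_2$, $B_2\setminus O_2$, $O_3$ and $B_3\setminus O_3$, respectively. The quantities
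\[
\lambda+s=\frac{\vect x(B_1)}{\ell N},\qquad z=\frac{\vect x(B_2)}{N},\qquad w=\frac{\vect x(B_3)}{N}
\]
do not depend on the marks. Define the hard function and a reference function by
\[
F(\vect x)=\frac{J(\lambda,s,c,d,a,b)}{C},\qquad F_0(\vect x)=\frac{J(0,\lambda+s,z,z,w,w)}{C}.
\]
The function $F_0$ does not depend on the marks.

Both functions are $C^\infty$ with values in $[0,1]$, and they are DR-submodular by Lemma~\ref{lem:basic}(iii). Their first derivatives are $O(1/n)$ and their second derivatives are $O(1/n^2)$. So they are $1$-Lipschitz and $1$-smooth for large $n$, which proves (i). By Lemma~\ref{lem:disguise}(ii), $F(\vect o)\ge(W-2\epsilon)/C$. This proves (ii) if $\kappa$ is small enough.

\begin{claim}\label{cl:typical}
Fix $\vect x\in(1+1/\ell)\K\cap[0,1]^n$. With probability at least $1-10e^{-qN\sigma^2/8}$ over the marks, $F$ and $F_0$ coincide on a neighborhood of $\vect x$ in $[0,1]^n$, and $F(\vect x)\le r_1F(\vect o)$.
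\end{claim}
\begin{claimproof}
In both cases, the budgets give
\[
\lambda+s\le\Bigl(1+\frac1\ell\Bigr)\Bigl(1+\frac2\ell\Bigr)\le1+\frac\sigma2,\qquad z\le\zeta+\frac\sigma2 .
\]
Each of $\lambda,c,d,a,b$ is the mean of at least $qN$ coordinates of $\vect x$, drawn uniformly without replacement from a block. Their expectations are
\[
\E\lambda=\frac{\lambda+s}{\ell}\le\frac\sigma5,\qquad \E c=\E d=z,\qquad \E a=\E b=w .
\]
By Lemma~\ref{lem:hoeffding}, all five are within $\sigma/4$ of their expectations with the stated probability. Then the strict inequalities (\ref{eq:region}) hold at $\vect x$, and hence on a neighborhood of $\vect x$. Lemma~\ref{lem:disguise}(iii) shows that on this neighborhood $F=F_0\le(V+5\epsilon)/C\le r_1F(\vect o)$.
\end{claimproof}

To prove (iii), assume that $\kappa\le\min\{1/\ell,\,r_0-r_1\}$. Fix the internal randomness of the algorithm and run it on $F_0$. The query points of this run do not depend on the marks. By a union bound, the conclusion of Claim~\ref{cl:typical} holds at all of them, except with probability at most $10e^{\kappa n-qN\sigma^2/8}$. Since $N=\Theta(n)$, this is at most $e^{-\kappa n}$ for a small constant $\kappa$ and all large $n$.

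Outside this exceptional event, $F$ and $F_0$ give the same answer at each of these points. By induction on the queries, the run on $F$ is then identical to the run on $F_0$. All its query points have value at most $r_1F(\vect o)\le(r_0-\kappa)F(\vect o)$. Averaging over the internal randomness completes the proof.
\end{proof}

\subsection{Regret lower bound and separation}

\begin{theorem}\label{thm:online}
Let $\kappa$ and $\K$ be as in Theorem~\ref{thm:main}, in case (a) or (b), and let $n$ be large. Consider an online algorithm with feasible feedback that makes at most $e^{\kappa n}$ queries in $T$ rounds. This includes every bandit or semi-bandit algorithm with $T\le e^{\kappa n}$. There is a $1$-Lipschitz, $1$-smooth DR-submodular function $F:[0,1]^n\to[0,1]$ such that, on the sequence $F^1=\cdots=F^T=F$, its $r_0$-regret is at least $\kappa^2T/2$.

Consequently, with feasible feedback, no ratio $r\ge0.4636$ is attainable over a single budget, and no ratio $r\ge0.463$ is attainable over down-closed convex sets. With unrestricted queries, the ratio $2\sqrt3-3>0.4641$ is attainable in both settings.
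\end{theorem}

\begin{proof}
Draw $(F,\vect o)$ from the distribution of Theorem~\ref{thm:main} and use $F$ in every round. The played points are among the queries, and $F\le1$. Therefore
\[
\E\,F(\vect x^t)\le(r_0-\kappa)\,\E\,F(\vect o)+e^{-\kappa n}\qquad\text{for every }t .
\]
The $r_0$-regret, averaged over the distribution, is thus at least
\[
T\bigl(\kappa\,\E\,F(\vect o)-e^{-\kappa n}\bigr)\ \ge\ T\bigl(\kappa^2-e^{-\kappa n}\bigr)\ \ge\ \kappa^2T/2 .
\]
Some function in the support has at least this regret.

Suppose that an algorithm with feasible feedback and $\mathrm{poly}(n,T)$ queries had $r$-regret at most $\mathrm{poly}(n)\cdot T^{1-\gamma}$, for some $r\ge r_0$. Take $T$ to be a sufficiently high fixed power of $n$. For large $n$, the algorithm makes fewer than $e^{\kappa n}$ queries and has regret below $\kappa^2T/2$, a contradiction. The last statement is Theorem~\ref{thm:AD}.
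\end{proof}

\begin{remark}
\begin{itemize}[noitemsep]
\item The reward function never changes and is observed without noise. So the lower bound also holds for stochastic bandits.
\item The separation comes from the location of the feedback, and not from its amount. With one function value per round, taken anywhere in the cube, the ratio $2\sqrt3-3$ is still attainable, with regret of order $T^{3/4}$~\cite[Section 5.3]{AD}.
\end{itemize}
\end{remark}

\section{Maximizing Submodular Set Functions with Feasible Queries}\label{sec:sets}

The integral points of $\K$ are the sets of size at most $k$ in case (a). In case (b), they are the independent sets of a partition matroid. Theorem~\ref{thm:main} therefore applies to the classical discrete problems.

\begin{theorem}\label{thm:sets}
For every large $n$ there is a $k=\Theta(n)$ with the following property. Consider a randomized algorithm for $\max\{f(S):|S|\le k\}$ on $n$ elements that makes at most $e^{\kappa n}$ value queries, all on sets of size at most $(1+\kappa)k$. There is a non-negative submodular function $f$ with positive optimum on which its output $S$ satisfies
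\[
\E\,f(S)\ \le\ (0.4636-\kappa/2)\max_{|S'|\le k}f(S') .
\]
The same holds with $0.463$ in place of $0.4636$ for a partition matroid, if the queries exceed no capacity by more than a factor $1+\kappa$. With unrestricted value queries, polynomially many queries give the ratio $0.4641$ for both problems.
\end{theorem}

\begin{proof}
Draw $(F,\vect o)$ from the distribution of Theorem~\ref{thm:main} and let $f(S)=F(\vect 1_S)$. This function is non-negative, and it is submodular by Lemma~\ref{lem:basic}(i). Its optimum is at least $F(\vect o)\ge\kappa$, since $\vect o$ is integral and feasible. Each permitted value query, and the output, is a query at a point of $(1+\kappa)\K\cap[0,1]^n$. Hence, for large $n$,
\[
\E\,f(S)\le(r_0-\kappa)\,\E\,F(\vect o)+e^{-\kappa n}\le(r_0-\kappa/2)\,\E\,F(\vect o).
\]
Some function in the support satisfies the claimed bound. The last statement follows from Theorem~\ref{thm:AD}, as $2\sqrt3-3>0.4641$.
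\end{proof}

\begin{remark}
\begin{itemize}[noitemsep]
\item Continuous greedy and fractional local search methods, such as those of~\cite{FNS,BF}, access $f$ by sampling. They round a point of $\K$ independently in each coordinate, and possibly add or remove one element. The budgets in our instances are $\Theta(n)$, so such a sample exceeds a budget by a factor $1+\kappa$ with probability $e^{-\Omega(n)}$. Stopping a polynomial-query algorithm before its first oversized query changes its expected value by $e^{-\Omega(n)}$. Hence no polynomial-query algorithm with only this kind of access reaches the ratio $r_0$.
\item The proof of Theorem~\ref{thm:online} applies to $f$ without change. It gives linear $r_0$-regret, for $T\le e^{\kappa n}$, for combinatorial bandits with non-monotone submodular rewards under these constraints.
\end{itemize}
\end{remark}

\section{Conclusion}

We showed that restricting observations to the feasible set strictly lowers the optimal ratio of non-monotone DR-submodular maximization over down-closed sets. This holds online and offline, for continuous functions and for set functions, and already under one budget. In particular, no bandit algorithm with regret $\mathrm{poly}(n)\cdot T^{1-\gamma}$ matches the best offline ratio.

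We have not determined the optimal ratio for feasible queries. It lies between $0.4013$~\cite{ALfeas} and $0.463$. The gap that we prove between it and the unrestricted threshold $\chi$ is small, a little over $10^{-3}$, and we do not claim that our templates are optimal. Any template with a smaller value of $V/W$ improves Theorems~\ref{thm:main}--\ref{thm:sets} with no other change. It would also be interesting to know by what factor the queries must be allowed to exceed the budgets in order to recover the unrestricted ratio.

\end{document}
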